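# Hotelling bounds for multivariate Behrens–Fisher and regression statistics under arbitrary random scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical Wishart distributions arise when one random scale multiplies all the columns of a sample, and Hotelling's test is then exact. We show that this shared scale is the worst case, in the upper tail, for a large class of studentized statistics. The data are trials that share a $p\times p$ spatial scatter matrix and that are independent and Gaussian given their temporal covariances. These covariances may be unequal, random and mutually dependent. A linear statistic is studentized by a nonnegative quadratic estimator of its covariance. We assume that this estimator is never biased downward and that its matrix is at most $1+1/\nu$ times its own block-diagonal part, of rank greater than $\nu$. For all integers $\nu\ge p$, the tail of the statistic is then bounded, beyond an explicit threshold, by Hotelling's tail with $\nu$ degrees of freedom. The threshold covers all levels up to 5.7%, and up to 10.9% when $p\ge3$. At these levels we obtain the exact size of the multivariate Behrens–Fisher test for any number of Gaussian scale mixture samples with proportional scatter matrices and sizes greater than $p$. We also obtain finite-sample confidence ellipsoids in multivariate regression under a leverage condition.

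**Keywords:** Elliptical Wishart · Gaussian scale mixtures · Hotelling's distribution · Behrens–Fisher problem · Majorization · Poisson binomial distribution.

## 1. Introduction

Multichannel recordings often keep a stable spatial structure while their power changes from one observation to the next. Ayadi, Bouchard and Pascal [2] contrast two ways of modelling this. In an Elliptical Wishart matrix, all the columns share one random scale. In the sample covariance matrix of independent elliptical vectors, each column has its own. They separate the two models through variances, characteristic functions and limit laws.

This leaves open what the difference does to inference. A shared scale cancels from every studentized statistic, so the Gaussian critical values remain exact. Unequal scales do not cancel. They make the numerator and the denominator dependent, and they add one nuisance parameter per observation. When several samples are compared, the Behrens–Fisher difficulty comes on top of this.

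We give one criterion under which the shared-scale law bounds all the others. Throughout, the data are conditionally Gaussian with a common spatial scatter matrix. The contributions are:

- A Hotelling bound, beyond an explicit threshold, for every statistic satisfying the matrix inequalities of Definition 2 with $\nu\ge p$ (Theorem 1).
- Inequalities for quadratic forms in the inverse of a weighted Wishart matrix, including a comparison with sums of Bernoulli variables (Propositions 1 and 2).
- A majorization theorem that merges any number of observations into $\nu+1$ of them (Proposition 4).
- The levels that are covered, with a proof that their range is optimal as $\nu\to\infty$ (Section 5).
- At those levels, the exact size of the multi-sample Behrens–Fisher test, and valid regression inference with arbitrary correlation inside each trial (Section 6).

Section 2 sets up the model and Section 3 reviews earlier bounds. Section 4 proves the main theorem, Section 5 converts its threshold into levels, and Section 6 gives the applications. Section 7 concludes. The longer computations are in the appendices.

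## 2. Preliminaries

### 2.1 Notations

We write $\preceq$ for the positive semidefinite order, $|\cdot|$ for the determinant of a matrix, and $\mathbf 1$ for a vector of ones. For a symmetric matrix $B$, the sum of the positive eigenvalues is
$$\operatorname{tr}(B)_+=\max_{0\preceq Y\preceq I}\operatorname{tr}(YB).$$
The $k$-th elementary symmetric polynomial is $e_k$, with $e_0=1$ and $e_{-1}=0$. For a matrix, it is applied to the eigenvalues. The vectors $\mu^{(j)}$ and $\mu^{(j,k)}$ are $\mu$ with the indicated coordinates deleted. Chi-squared variables in the same expression are independent.

### 2.2 Hotelling's distribution

For an integer $\nu\ge p$ and $t>0$, we always write
$$N=\nu+1,\qquad x=\frac{Nt}{\nu+t}\in(0,N).$$
Hotelling's tail function is
$$\mathcal H_{p,\nu}(t)=\mathbb P\left(\frac{\nu\chi^2_p}{\chi^2_{N-p}}>t\right)=\mathbb P\left(N\,\mathrm{Beta}\left(\tfrac p2,\tfrac{N-p}2\right)>x\right).$$
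For a sample $X\in\mathbb R^{p\times N}$ with center zero, the usual statistic $T^2$ satisfies
$$\frac{NT^2}{\nu+T^2}=\mathbf 1^\top X^\top(XX^\top)^{-1}X\mathbf 1. \tag{1}$$
If $X$ is the elliptical matrix that defines an Elliptical Wishart distribution in [2], its row space is uniformly distributed. Hence $T^2$ has tail $\mathcal H_{p,\nu}$ for every density generator.

### 2.3 Model and statistics

The $n$ columns of the data are divided into $K$ blocks, called trials. For an $n\times n$ matrix $A$, the matrix $\operatorname{bd}(A)$ keeps the $K$ diagonal blocks and is zero elsewhere.

**Definition 1 (Trial model).** The data follow the trial model if
$$X=M+\Sigma^{1/2}G\Psi^{1/2}\in\mathbb R^{p\times n}.$$
Here $M$ and $\Sigma\succ0$ are deterministic, $G$ has independent standard normal entries, and $\Psi=\operatorname{bd}(\Psi)\succ0$ is any random matrix independent of $G$.

A trial whose block of $\Psi$ is a random multiple of the identity has, after centering, an Elliptical Wishart scatter matrix. This includes the $t$-Wishart model fitted to electroencephalographic trials in [2].

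Trials of one column give errors $\sigma_i\Sigma^{1/2}g_i$, where the scales $\sigma_i>0$ have an arbitrary joint law. This includes independent multivariate $t$, Cauchy and $K$-distributed errors. No moments are assumed.

We estimate $Mc$ by $Xc$, and the covariance of $Xc$ by $XAX^\top$, where $c$ and $A$ are deterministic and $MA=0$. The studentized statistic is
$$T^2=(Xc-Mc)^\top(XAX^\top)^{-1}(Xc-Mc). \tag{2}$$

**Definition 2 (Degrees of freedom).** Let $\nu$ be an integer with $1\le\nu<\operatorname{rank}\operatorname{bd}(A)$. The pair $(c,A)$ admits $\nu$ degrees of freedom if
$$\operatorname{bd}(cc^\top)\preceq\operatorname{bd}(A),\qquad 0\preceq A\preceq\left(1+\frac1\nu\right)\operatorname{bd}(A).$$

The first condition says that, given $\Psi$, the covariance estimator is never biased downward. The second limits the weight of products between different trials. The usual statistic for one sample of size $N$ admits $N-1$ degrees of freedom.

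## 3. Background: shared and unequal scales

The exactness of Hotelling's test under a shared scale is classical; see Kariya [9]. For unequal scales and $p=1$, Bakirov and Székely [3] found the worst case of the one-sample $t$-statistic. It is Student's law when $x\ge3$; see also [15].

Ibragimov and Müller built a method of robust inference on this theorem [7]. They later obtained a two-sample version for $p=1$, partly by computation, for sample sizes up to 50 and a grid of levels [8].

For general $p$, Eaton and Efron [4] and Pinelis [12] used sign symmetry alone. Pinelis bounds the tail of (1) by $2e^3/9$ times the $\chi^2_p$ tail. For two Gaussian samples, each with its own constant scale, the smaller sample gives the worst case when $p=1$ [11]. Qiu and Zhang [14] state the multivariate analogue for proportional covariances.

Pötscher and Preinerstorfer [13] prove the existence of valid critical values in univariate heteroskedastic regression and compute them numerically. Recent approximations to the one- and two-sample Hotelling statistics, under moment assumptions, are in [10].

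| Scales | Samples | Dimension | Result |
|---|---|---|---|
| Shared | One | Any | Exact Hotelling law [9] |
| Arbitrary | One | 1 | Student bound [3] |
| Arbitrary | Two, sizes at most 50 | 1 | Student bound [8] |
| Arbitrary | One | Any | $\chi^2$ bound with factor $2e^3/9$ [12] |
| One per sample | Two | 1 in [11], any in [14] | Smaller-sample bound |

**Table 1.** Earlier finite-sample results.

We know of no published sharp bound that allows several samples, dimension $p\ge2$ and unequal scales within the samples.

## 4. The Hotelling bound

Define
$$t^*(\nu,p)=\begin{cases}\nu^2,&p\le\nu\le p+1,\\[2pt] \dfrac{\nu(p+2)}{\nu-p-1},&\nu\ge p+2.\end{cases}$$
The condition $t\ge t^*(\nu,p)$ is equivalent to $x\ge\min(p+2,N-1)$.

**Theorem 1 (Hotelling bound).** *Let $X$ follow the trial model. Suppose that $MA=0$ and that $(c,A)$ admits $\nu\ge p$ degrees of freedom. Then $XAX^\top$ is almost surely invertible, and*
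$$\mathbb P(T^2>t)\le\mathcal H_{p,\nu}(t)\qquad\text{for all }t\ge t^*(\nu,p).$$

As in [3], we express the rejection event through a quadratic form with one positive eigenvalue. Section 4.1 studies its probability as a function of the spectrum. Section 4.2 treats the spectra that come from a single sample, and Section 4.3 reduces the general case to these.

### 4.1 Inverse weighted Wishart matrices

Let $g_0,\dots,g_m$ be independent $\mathcal N_p(0,I_p)$ vectors. For $\mu\in[0,\infty)^m$ with at least $p$ positive coordinates, set
$$W=\sum_{j=1}^m\mu_jg_jg_j^\top,\qquad F(\mu)=\mathbb P(g_0^\top W^{-1}g_0>1).$$
The quadratic form has no atoms, so $F$ is continuous on this set. For $m=\nu$, we have $F((t/\nu)\mathbf 1)=\mathcal H_{p,\nu}(t)$.

In the rest of this subsection, $m\ge p+1$ and all $\mu_j$ are positive. Put
$$\omega_j=\frac{\mu_j}{1+\mu_j},\qquad \pi_j=\frac{\mu_je_{p-1}(\mu^{(j)})}{e_p(\mu)}.$$
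Then $0<\pi_j<1$, $\sum_j\pi_j=p$ and $1-\pi_j=e_p(\mu^{(j)})/e_p(\mu)$.

**Lemma 1 (Gradient).** *The function $F$ is continuously differentiable. With $\xi\sim\mathcal N_m(0,I_m)$,*
$$\gamma_j:=-\frac{\partial F}{\partial\mu_j}=\frac{C(\mu)}{1+\mu_j}\,E\left[\frac{\xi_j^2\sum_i\pi_i\xi_i^2}{\left(\sum_i\omega_i\xi_i^2\right)^{1/2}\left(\sum_i\mu_i\xi_i^2\right)^{(p+1)/2}}\right],$$
*where $C(\mu)>0$ does not depend on $j$.*

*Proof.* This is a computation of Kac–Rice type, based on the density of $W^{-1}g_0$. See Appendix A.1. ∎

We compare $F$ with
$$\Pi(\mu)=\frac{\sum_{k=0}^pe_k(\mu)}{\prod_j(1+\mu_j)}.$$
This is the probability that a sum of independent Bernoulli$(\omega_j)$ variables is at most $p$. It is also the analogue of $F$ for complex vectors of dimension $p+1$ [5], which motivates the comparison. Direct differentiation gives
$$\eta_j:=-\frac{\partial\Pi}{\partial\mu_j}=\frac{e_p(\mu)}{\prod_i(1+\mu_i)}\cdot\frac{1-\pi_j}{1+\mu_j}>0. \tag{3}$$

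**Proposition 1 (Derivative inequalities).** *Let $m\ge p+1$ and $\mu_1\ge\dots\ge\mu_m>0$.*

1. *$0<\gamma_1\le\dots\le\gamma_m$. Thus $F$ is decreasing and Schur-convex.*
2. *If $\sum_{j>p}\omega_j\ge1$, then $\sum_j\mu_j\gamma_j\ge\gamma_m$.*
3. *If $\mu_1>\mu_m$, then $\gamma_1/\eta_1>\gamma_m/\eta_m$.*

*Proof.* All three follow from Gaussian integration by parts in Lemma 1. See Appendix A.2. ∎

**Proposition 2 (Bernoulli comparison).** *Let $m\ge p+1$, $\mu\in(0,\infty)^m$ and $\mu_0>0$. If $\Pi(\mu)\le\Pi(\mu_0\mathbf 1)$, then $F(\mu)\le F(\mu_0\mathbf 1)$.*

*Proof.* Maximize $F$ over the points of $[\min\mu,\max\mu]^m$ at which $\Pi$ equals $\Pi(\mu)$. Suppose that a maximizer is not constant. Decrease a largest coordinate and increase a smallest one, keeping $\Pi$ fixed. This move stays in the box, and it increases $F$ by Point 3 of Proposition 1, a contradiction.

The maximizer is therefore of the form $\bar\mu\mathbf 1$. Since $\Pi$ is strictly decreasing, $\bar\mu\ge\mu_0$. Hence $F(\mu)\le F(\bar\mu\mathbf 1)\le F(\mu_0\mathbf 1)$. ∎

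### 4.2 Spectra of a single sample

For a positive vector $d$, define
$$B(d)=x^{-1}\sqrt d\,\sqrt d^{\,\top}-\operatorname{diag}(d),$$
with square roots taken coordinatewise. This matrix is congruent to $x^{-1}\mathbf 1\mathbf 1^\top-I$. If $d$ has $N$ coordinates, it has one positive eigenvalue and $\nu$ negative ones.

**Proposition 3 (Single sample).** *Let $\nu\ge p$, $t\ge t^*(\nu,p)$ and $d\in(0,\infty)^N$. Write the eigenvalues of $B(d)$ as $\beta_0>0$ and $-\beta_0\mu_j$, with $\mu_1\ge\dots\ge\mu_\nu>0$. Then $F(\mu)\le\mathcal H_{p,\nu}(t)$. Moreover:*

1. *If $\nu\ge p+2$, then $\sum_{j>k}\mu_j\ge p+2-k$ for $k\in\{p,p+1\}$.*
2. *If $\nu\le p+1$, then $\mu_j\ge1$ for every $j$.*

*Proof.* For $\nu\ge p+2$, we combine Proposition 2 with a two-coordinate argument in the manner of Hoeffding [6]. For $\nu\le p+1$, Jensen's inequality suffices. See Appendix B. ∎

### 4.3 Merging observations

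With several samples, the quadratic form has more than $\nu$ negative eigenvalues. Proposition 2 cannot reduce their number. The next result does so, by keeping the largest variances and pooling the others.

Let $L\ge N$ and $d_1\ge\dots\ge d_L>0$. Let $\theta$ be the largest positive solution of
$$\sum_{i=1}^L\min(d_i/\theta,1)=N. \tag{4}$$
It exists because the left side is continuous, equals $L$ for small $\theta$, and tends to zero at infinity. By maximality, the number $r$ of coordinates greater than $\theta$ is less than $N$. Also $\sum_{i>r}d_i=(N-r)\theta$. The merged vector is
$$d'=(d_1,\dots,d_r,\theta,\dots,\theta)\in(0,\infty)^N.$$

**Proposition 4 (Merging).** *Let $D=\operatorname{diag}(d)$. Suppose that $c\in\mathbb R^L$ and $A$ satisfy*
$$c_i^2\le A_{ii}=d_i,\qquad 0\preceq A\preceq(N/\nu)D. \tag{5}$$
*For $t>0$, put*
$$B=\frac\nu N\left(\frac{cc^\top}t-A\right),\qquad B'=B(d')\oplus0_{L-N}.$$
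*For every $l$, the sum of the $l$ largest eigenvalues of $B$ is at most that of $B'$.*

*Proof.* The sum of the $l$ largest eigenvalues is $\min_s\{\operatorname{tr}(B+sI)_+-ls\}$. It therefore suffices to prove
$$\operatorname{tr}(B+sI)_+\le\operatorname{tr}(B'+sI)_+\qquad(s\in\mathbb R). \tag{6}$$
Set $H=I-(\nu/N)D^{-1/2}AD^{-1/2}$ and $u=D^{-1/2}c$. Then $0\preceq H\preceq I$ and $H_{ii}=1/N$, so $|H_{ij}|\le1/N$. Also $|u_i|\le1$, and
$$B=D^{1/2}\left[H+\left(\tfrac1x-\tfrac1N\right)uu^\top-I\right]D^{1/2}. \tag{7}$$

*Step 1: $s\le0$.* Each matrix has at most one positive eigenvalue, so we need only compare the largest ones. Rescale so that the largest eigenvalue of $B'$ is $1$. By the matrix determinant lemma, this means $\sum_id_i'/(1+d_i')=x$. By (7), the inequality $B\preceq I$ follows if
$$y^\top(I-H)y+\sum_i\frac{y_i^2}{d_i}\ge\left(\frac1x-\frac1N\right)S^2,\qquad S=\sum_i|y_i|, \tag{8}$$
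for every $y$. By continuity, we may assume that no $y_i$ is zero.

Choose $a>0$ such that the numbers $\kappa_i=\min(|y_i|/a,1)$ sum to $N$. Let $v_i=\operatorname{sign}(y_i)(|y_i|-a)_+$. Then $\|v\|_1=S-Na$ and $\|2y-v\|_1=S+Na$. Using $I-H\succeq0$ and then $|H_{ij}|\le1/N$, we get
$$y^\top(I-H)y\ge v^\top(I-H)(2y-v)\ge\sum_i(y_i^2-a^2)_+-\frac{S^2-N^2a^2}N=\sum_i\frac{y_i^2}{\kappa_i}-\frac{S^2}N.$$
By the Cauchy–Schwarz inequality,
$$\sum_iy_i^2\left(\frac1{\kappa_i}+\frac1{d_i}\right)\ge S^2\Big/\sum_i\frac{\kappa_id_i}{\kappa_i+d_i}.$$

The last sum is concave in $\kappa$. Consider it at $\kappa_i^*=\min(d_i/\theta,1)$. Its partial derivatives there equal $\theta^2/(1+\theta)^2$ for $i>r$. They are larger for $i\le r$, where $\kappa_i^*=1$. Hence $\kappa^*$ maximizes it on $\{0\le\kappa_i\le1,\ \sum_i\kappa_i=N\}$. The maximum is
$$\sum_{i\le r}\frac{d_i}{1+d_i}+\frac{(N-r)\theta}{1+\theta}=x.$$
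This proves (8).

*Step 2: $s\ge\theta$.* The matrix $xH+(1-x/N)uu^\top$ is positive semidefinite, with diagonal entries at most $1$. Raising these entries to $1$ gives a correlation matrix $R$, and
$$B\preceq B_R:=D^{1/2}(R/x-I)D^{1/2}.$$

We use Tsirelson's construction [16]. Write $R$ as the Gram matrix of unit vectors $\rho_i\in\mathbb R^L$. Take pairwise anticommuting real symmetric orthogonal matrices $\Gamma_1,\dots,\Gamma_L$ of size $2^L$. Then $O_i=\sum_k\rho_{ik}\Gamma_k$ is orthogonal and $\operatorname{tr}(O_iO_j^\top)=2^LR_{ij}$. Let $O=\operatorname{diag}(O_1,\dots,O_L)$. For $0\preceq Y\preceq I$,
$$\operatorname{tr}[Y(B_R+sI)]=2^{-L}\operatorname{tr}\left[(Y\otimes I)\,O\big((B(d)+sI)\otimes I\big)O^\top\right]\le\operatorname{tr}(B(d)+sI)_+.$$
Therefore $\operatorname{tr}(B+sI)_+\le\operatorname{tr}(B(d)+sI)_+$.

Next,
$$-B(d)\preceq\operatorname{diag}(\max(d_i,\theta))-x^{-1}\sqrt d\,\sqrt d^{\,\top}.$$
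Rotate the last $L-r$ coordinates so that $(\sqrt{d_i})_{i>r}$ becomes $(\sqrt\theta,\dots,\sqrt\theta,0,\dots,0)$, with $N-r$ nonzero entries. The right side then becomes $(-B(d'))\oplus\theta I_{L-N}$. Thus, for $s\ge\theta$,
$$\operatorname{tr}(-B(d)-sI)_+\le\operatorname{tr}(-B'-sI)_+.$$
Since $B(d)$ and $B'$ have equal traces, this gives $\operatorname{tr}(B(d)+sI)_+\le\operatorname{tr}(B'+sI)_+$.

*Step 3: $0\le s\le\theta$.* By rank-one interlacing, every negative eigenvalue of $B(d')$ is at most $-\theta$. The right side of (6) is therefore affine on $[0,\theta]$. The left side is convex, and (6) holds at both endpoints. ∎

### 4.4 Proof of Theorem 1

*Reduction.* The statistic depends on neither $M$ nor $\Sigma$. Condition on $\Psi$ and replace $(c,A)$ by $(\Psi^{1/2}c,\Psi^{1/2}A\Psi^{1/2})$. Then diagonalize the diagonal blocks of $A$ by an orthogonal transformation within each trial. Both operations preserve Definition 2.

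Delete the coordinates with $A_{ii}=0$, which do not enter the statistic. We are left with $X=G$ and a pair satisfying (5), where $L=\operatorname{rank}\operatorname{bd}(A)\ge N$.

The matrix $D^{-1/2}AD^{-1/2}$ has trace $L$ and norm at most $N/\nu$. Its rank is thus at least $\nu\ge p$, which proves the invertibility claim.

The event $T^2>t$ occurs exactly when $GBG^\top$ has a positive eigenvalue. If $B\preceq0$, there is nothing to prove. Otherwise, write the spectra of $B$ and $B'$ as
$$(\beta_0,-\beta_1,\dots,-\beta_m),\qquad(\beta_0',-\beta_1',\dots,-\beta_m').$$
Here $\beta_0>0$ and $\beta_1\ge\dots\ge\beta_m\ge0$, and likewise for $\beta'$. Append zeros if necessary so that $m\ge p+1$. Put $\mu_j=\beta_j/\beta_0$ and $\mu_j'=\beta_j'/\beta_0'$. Proposition 4 states that
$$\Delta_k:=\Big(\beta_0'-\sum_{j>k}\beta_j'\Big)-\Big(\beta_0-\sum_{j>k}\beta_j\Big)\ge0,\qquad0\le k\le m.$$
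In particular $\beta_0\le\beta_0'$. It follows that
$$\sum_{j>k}\mu_j'\ge1\quad\Longrightarrow\quad\sum_{j>k}\mu_j-1\ge\frac{\beta_0'}{\beta_0}\Big(\sum_{j>k}\mu_j'-1\Big)\ge\sum_{j>k}\mu_j'-1. \tag{9}$$

By Proposition 3, this applies with $k=p-1$, so at least $p$ of the $\mu_j$ are positive. Diagonalizing $B$ now gives $\mathbb P(T^2>t)=F(\mu)$. In view of Proposition 3, it remains to show that $F(\mu)\le F(\mu')$.

*Interpolation.* Add $\varepsilon>0$ to $\beta_j$ and $\beta_j'$ for every $j\ge1$. This leaves the $\Delta_k$ unchanged. Let $b(s)$, $0\le s\le1$, be the segment from the first list to the second. Evaluate $F$ and the $\gamma_j$ at $\mu(s)=(b_j(s)/b_0(s))_{j\ge1}$. Summation by parts gives
$$b_0\frac{dF}{ds}=\gamma_1\Delta_0+\sum_{j=1}^{m-1}(\gamma_{j+1}-\gamma_j)\Delta_j+\Big(\sum_j\mu_j(s)\gamma_j-\gamma_m\Big)\Delta_m. \tag{10}$$
By Point 1 of Proposition 1, only the last term can be negative.

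*Case $\nu\ge p+2$.* By Proposition 3 and (9), both endpoints satisfy $\sum_{j>p}b_j\ge2b_0$ and $\sum_{j>p+1}b_j\ge b_0$. These inequalities are linear, so they hold along the segment.

They imply $\sum_{j>p}\omega_j(s)\ge1$. Indeed, if $\mu_{p+1}(s)\le1$, then $\omega_j(s)\ge\mu_j(s)/2$ for all $j>p$. Otherwise $\omega_{p+1}(s)\ge1/2$, and $\sum_{j>p+1}\omega_j(s)\ge1/2$ by subadditivity of $z/(1+z)$.

Point 2 of Proposition 1 now shows that (10) is nonnegative. Letting $\varepsilon\to0$ gives $F(\mu)\le F(\mu')$.

*Case $\nu\le p+1$.* Proposition 3 and (9) give $\sum_{j>k}\mu_j\ge\sum_{j>k}\mu_j'$ for $k<\nu$. For $k\ge\nu$ this is trivial, since the right side is zero. Apply the interpolation to the lists $(1,\mu)$ and $(1,\mu')$ instead. All their $\Delta_k$ are nonnegative and $\Delta_m=0$, so (10) is again nonnegative. ∎

## 5. Range of valid levels

Put $\alpha^*(\nu,p)=\mathcal H_{p,\nu}(t^*(\nu,p))$, and let $t_\alpha$ solve $\mathcal H_{p,\nu}(t_\alpha)=\alpha$.

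**Corollary 1 (Levels).** *Under the assumptions of Theorem 1, $\mathbb P(T^2>t_\alpha)\le\alpha$ for every $\alpha\le\alpha^*(\nu,p)$. For all $\nu\ge p$,*
$$\alpha^*(\nu,p)\ge\mathbb P\left(\mathrm{Beta}\left(\tfrac32,\tfrac p2\right)<\tfrac1{p+3}\right),$$
*and the right side is nondecreasing in $p$.*

*Proof.* The first claim is Theorem 1. The right side of the display equals $\alpha^*(p+2,p)$.

For $k=N-p\in\{1,2,3\}$, we have $\alpha^*=\mathbb P(\chi^2_k<\chi^2_p/(p+k-1))$. This is smallest at $k=3$.

For larger $N$, apply Theorem 1 to the one-sample statistic (1) at $x=p+2$. Give $N-1$ columns unit scale and let the last scale tend to zero. The statistic tends to that of $N-1$ columns, so $\alpha^*(\nu-1,p)\le\alpha^*(\nu,p)$.

Finally, take $p\ge2$ and $N=p+3$, and let the last scale tend to infinity. The row space splits in the limit into the last coordinate axis and a uniform $(p-1)$-dimensional subspace of $\mathbb R^{N-1}$. Thus (1) tends to one plus the Gaussian statistic for $N-1$ columns in dimension $p-1$. This gives $\alpha^*(p+1,p-1)\le\alpha^*(p+2,p)$. ∎

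| $p$ | $\min_{\nu\ge p}\alpha^*(\nu,p)$ | $\lim_{\nu\to\infty}\alpha^*(\nu,p)=\mathbb P(\chi^2_p>p+2)$ |
|---|---|---|
| 1 | $\frac13-\frac{\sqrt3}{2\pi}\approx0.0577$ | $0.0833$ |
| 2 | $5^{-3/2}\approx0.0894$ | $0.1353$ |
| 3 | $\frac1\pi\left(\arccos\frac23-\frac{2\sqrt5}9\right)\approx0.1095$ | $0.1718$ |

**Table 2.** Levels covered by Theorem 1. The 5% level is covered for every $\nu\ge p\ge1$.

**Proposition 5 (Optimality for large $\nu$).** *Let $\mathbb P(\chi^2_p>p+2)<\alpha<1$. For every sufficiently large $N$, there are deterministic scales under which the one-sample test of nominal level $\alpha$ rejects with probability greater than $\alpha$.*

*Proof.* Let $f_p$ be the $\chi^2_p$ density, and let $\bar G_N(z)=\mathbb P(N\,\mathrm{Beta}(\frac p2,\frac{N-p}2)>z)$. Uniformly on bounded intervals, the density of this scaled beta variable is
$$f_p(z)\left[1-\frac{z^2-2(p+2)z+p(p+2)}{4N}+O(N^{-2})\right].$$
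Integrating from $0$ to $z$ gives
$$\bar G_N(z)=\mathbb P(\chi^2_p>z)+\frac{z(p+2-z)f_p(z)}{2N}+O(N^{-2}).$$

The upper $\alpha$-quantile $z$ of $\chi^2_p$ is less than $p+2$. Hence $\bar G_{N_0}(z)>\alpha$ for some $N_0$. The nominal critical values $z_N$ of (1) converge to $z$, so $\bar G_{N_0}(z_N)>\alpha$ for large $N$. It suffices to give $N_0$ columns unit scale and the others sufficiently small scales. ∎

## 6. Applications

### 6.1 The multi-sample Behrens–Fisher problem

Consider any number of samples, of sizes $n_k>p$, with observations
$$x_{ki}=m_k+\sigma_{ki}\Sigma^{1/2}g_{ki}.$$
The $g_{ki}$ are independent standard Gaussian vectors. The positive scales are independent of them and otherwise arbitrary. For example, each sample may be multivariate $t$, with its own shape parameter and its own multiple of $\Sigma$.

Let $\bar x_k$ and $S_k$ be the sample means and the unbiased sample covariances. For nonzero coefficients $a_k$, put
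$$\delta=\sum_ka_k(\bar x_k-m_k),\qquad T^2_{\mathrm{BF}}=\delta^\top\Big(\sum_k\frac{a_k^2}{n_k}S_k\Big)^{-1}\delta.$$

**Corollary 2 (Exact size).** *Let $\nu=\min_kn_k-1$. For every $t\ge t^*(\nu,p)$,*
$$\sup\mathbb P(T^2_{\mathrm{BF}}>t)=\mathcal H_{p,\nu}(t),$$
*where the supremum is over all joint laws of the scales.*

*Proof.* Take trials of one column. On sample $k$, we have $c_i=a_k/n_k$, and $A$ equals
$$\frac{a_k^2}{n_k(n_k-1)}\left(I-\frac{\mathbf 1\mathbf 1^\top}{n_k}\right).$$
This matrix has diagonal entries $c_i^2$ and norm $c_i^2n_k/(n_k-1)$. The entries of $A$ between different samples are zero. Theorem 1 therefore gives the upper bound.

For the lower bound, give a smallest sample unit scales and let all other scales tend to zero. ∎

The extreme case is thus a smallest sample that dominates the others and has the Elliptical Wishart dependence structure.

### 6.2 Multivariate regression with correlated trials

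Suppose that trial $X_k$ has center $\Theta Z_k$, with known regressors $Z_k$. Let $c$ have nonzero blocks $c_1,\dots,c_K$, and suppose that $a=\sum_kZ_kc_k\ne0$. Then $Xc$ estimates $\Theta a$. The vector $c$ may, for instance, contain least-squares weights.

Let $P$ be the orthogonal projector of $\mathbb R^K$ onto the row space of $[Z_1c_1,\dots,Z_Kc_K]$. Define
$$h=\max_kP_{kk},\qquad U=[X_1c_1,\dots,X_Kc_K],\qquad\widehat V=\frac{U(I-P)U^\top}{1-h}.$$

**Corollary 3 (Confidence ellipsoid).** *Assume the trial model and $h\le1/(p+1)$. Put $\nu=\lfloor1/h\rfloor-1$. For every $\alpha\le\alpha^*(\nu,p)$,*
$$\mathbb P\left((Xc-\Theta a)^\top\widehat V^{-1}(Xc-\Theta a)\le t_\alpha\right)\ge1-\alpha.$$

*Proof.* Let $C$ be the $n\times K$ block-diagonal matrix with blocks $c_k$. Then $\widehat V=XAX^\top$ with $A=C(I-P)C^\top/(1-h)$, and $MA=0$. Moreover,
$$\operatorname{bd}(A)\succeq CC^\top=\operatorname{bd}(cc^\top),\qquad A\preceq\frac{CC^\top}{1-h}\preceq\left(1+\frac1\nu\right)\operatorname{bd}(A).$$
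Since $P\ne0$, we have $h\ge1/K$. Thus $p\le\nu<K=\operatorname{rank}\operatorname{bd}(A)$, and Corollary 1 applies. ∎

## 7. Conclusion and perspectives

For conditionally Gaussian data with a common spatial scatter matrix, Definition 2 gives a check on the statistic alone. If it holds with $\nu\ge p$, the critical values of the shared-scale model are valid at the levels of Corollary 1. No scale, shape parameter or temporal covariance has to be estimated.

Three questions are not settled here. The first is the exact worst case below the threshold, which is known for one sample when $p=1$ [3]. The second is the case of non-proportional spatial scatter matrices, where the problem no longer reduces to the spectrum of one matrix. The third is the joint testing of several vectors $c$, where the quadratic form has more than one positive eigenvalue.

## References

1. A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* 25, 2012.
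2. I. Ayadi, F. Bouchard and F. Pascal. On Elliptical and Inverse Elliptical Wishart distributions. arXiv preprint, 2024.
3. N. K. Bakirov and G. J. Székely. Student's $t$-test for Gaussian scale mixtures. *J. Math. Sci.* 139:6497–6505, 2006.
4. M. L. Eaton and B. Efron. Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* 65:702–711, 1970.
5. H. Gao, P. J. Smith and M. V. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. *IEEE Trans. Commun.* 46:666–672, 1998.
6. W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27:713–721, 1956.
7. R. Ibragimov and U. K. Müller. $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28:453–468, 2010.
8. R. Ibragimov and U. K. Müller. Inference with few heterogeneous clusters. *Rev. Econ. Stat.* 98:83–96, 2016.
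9. T. Kariya. A robustness property of Hotelling's $T^2$-test. *Ann. Statist.* 9:211–214, 1981.
10. S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074, 2026.
11. M. R. Mickey and M. B. Brown. Bounds on the distribution functions of the Behrens–Fisher statistic. *Ann. Math. Statist.* 37:639–642, 1966.
12. I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22:357–368, 1994.
13. B. M. Pötscher and D. Preinerstorfer. Valid heteroskedasticity robust testing. MPRA Paper 115483, 2022.
14. Y. Qiu and L. Zhang. Finite-sample bounds for the multivariate Behrens–Fisher distribution with proportional covariances. arXiv:1712.10099.
15. G. J. Székely. Student's $t$-test for scale mixture errors. *IMS Lecture Notes–Monograph Series* 49:9–15, 2006.
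16. B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36:557–570, 1987.

The pooling rule (4), and the quantity $\sum_iy_i^2/\kappa_i$ in the proof of Proposition 4, are those associated with the $k$-support norm of [1].

## Appendix A. Inverse weighted Wishart matrices

### A.1 Proof of Lemma 1

Let $Y=g_0^\top W^{-1}g_0$ and $F(\mu,y)=\mathbb P(Y>y)$. By rotation invariance, $Y$ has the law of $\chi^2_p/S$, where
$$S=1/(W^{-1})_{11}=\min\{b^\top Wb:b_1=1\}.$$
The variable $S$ is nondecreasing and homogeneous of degree one in $\mu$, so $0\le\mu_j\partial_jS\le S$. Also $zf_p(z)$ is bounded, where $f_p$ is the $\chi^2_p$ density. By dominated convergence, $\partial_jF(\mu,y)$ exists and is jointly continuous.

Put $b=W^{-1}g_0$, so that $\partial_jY=-(g_j^\top b)^2$ and $\mu_j(g_j^\top b)^2\le Y$. For continuous $\psi$ with compact support in $(0,\infty)$, differentiating $E\int_0^Y\psi$ gives
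$$-\int\psi(y)\,\partial_jF(\mu,y)\,dy=E[\psi(b^\top Wb)(g_j^\top b)^2].$$
Given $g_1,\dots,g_m$, the vector $b$ has density $(2\pi)^{-p/2}|W|e^{-\|Wb\|^2/2}$. Use polar coordinates for $b$ and rotate its direction to the first coordinate axis.

Write $a^\top$ for the first row of $[g_1,\dots,g_m]$ and $G'$ for the other rows. Set
$$D_\mu=\operatorname{diag}(\mu),\qquad s=a^\top D_\mu a,\qquad v=D_\mu a/\sqrt s.$$
The Schur complement formula gives $|W|=s\,|G'(D_\mu-vv^\top)G'^\top|$. The first column of $W$ has squared norm $s^2+s\|G'v\|^2$. The expectation above is therefore a constant multiple of
$$\int_0^\infty r^{p+1}E\left[\psi(r^2s)\,a_j^2\,s\,e^{-r^2s^2/2}J(r^2s,v)\right]dr,$$
where
$$J(y,v)=E_{G'}\left[|G'(D_\mu-vv^\top)G'^\top|\,e^{-y\|G'v\|^2/2}\right].$$

The exponential changes the covariance of each row of $G'$ to $(I+yvv^\top)^{-1}$. The Cauchy–Binet formula then gives
$$J(y,v)=(p-1)!\,(1+y\|v\|^2)^{-(p-1)/2}\,e_{p-1}\big((D_\mu-vv^\top)(I+yvv^\top)^{-1}\big).$$
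Substituting $y=r^2s$, we obtain
$$-\partial_jF(\mu,y)=C_p\,y^{p/2}E\left[a_j^2s^{-p/2}e^{-ys/2}J(y,v)\right]. \tag{11}$$
This holds for every $y>0$, since both sides are continuous. For the right side, note that $J$ is bounded and that $a_j^2s^{-p/2}$ is integrable.

Now take $y=1$ and put $s'=\sum_i\mu_i(1+\mu_i)a_i^2$, so that $1+\|v\|^2=s'/s$. The matrix determinant lemma gives
$$\left|I+z(D_\mu-vv^\top)(I+vv^\top)^{-1}\right|=\frac s{s'}\left|I+zD_\mu+(1-z)vv^\top\right|=\frac1{s'}\sum_i\mu_i(1+\mu_i)a_i^2\prod_{l\ne i}(1+z\mu_l).$$
Extract the coefficient of $z^{p-1}$. Up to a positive factor independent of $j$, (11) becomes
$$E\Big[a_j^2\,s^{-1/2}(s')^{-(p+1)/2}e^{-s/2}\sum_i\pi_i(1+\mu_i)a_i^2\Big].$$
Under the weight $e^{-s/2}$, the variables $\xi_i=\sqrt{1+\mu_i}\,a_i$ are independent standard normal. In these variables, $s=\sum_i\omega_i\xi_i^2$ and $s'=\sum_i\mu_i\xi_i^2$. This is the stated formula. ∎

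### A.2 Proof of Proposition 1

Write
$$\phi=\Big(\sum_i\omega_i\xi_i^2\Big)^{-1/2}\Big(\sum_i\mu_i\xi_i^2\Big)^{-(p+1)/2},\qquad\langle U\rangle=E[\phi U],\qquad\Lambda=\sum_i\pi_i\xi_i^2.$$
Put $Z=\langle\Lambda\rangle$ and $Z_j=\langle\xi_j^2\Lambda\rangle$, so that $\gamma_j=CZ_j/(1+\mu_j)>0$.

We have $\xi_i\partial_{\xi_i}\phi=-\ell_i\xi_i^2\phi$, where
$$\ell_i=\frac{\omega_i}{\sum_l\omega_l\xi_l^2}+\frac{(p+1)\mu_i}{\sum_l\mu_l\xi_l^2},\qquad\sum_i\ell_i\xi_i^2=p+2.$$
For a homogeneous polynomial $U$ of degree at least two, Gaussian integration by parts gives
$$\langle\xi_i^2U\rangle=\langle(1-\ell_i\xi_i^2)U+\xi_i\partial_{\xi_i}U\rangle. \tag{12}$$
Every integrand is smooth away from the origin and homogeneous of degree at least $-p>-m$. All the terms are therefore integrable.

*Point 1.* Let $j\ne k$ and $\mu_j\ge\mu_k$. Apply (12) to $\langle\xi_j^2\xi_k^2\Lambda\rangle$, once in each of the two coordinates, and subtract:
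$$Z_j-Z_k=\left\langle\xi_j^2\xi_k^2\left[2(\pi_j-\pi_k)-(\ell_j-\ell_k)\Lambda\right]\right\rangle. \tag{13}$$
With $\tilde e=e_{p-1}(\mu^{(j,k)})$, we have
$$\pi_j-\pi_k=\frac{(\mu_j-\mu_k)\tilde e}{e_p(\mu)},\qquad\ell_j-\ell_k\ge\frac{(p+1)(\mu_j-\mu_k)}{\sum_l\mu_l\xi_l^2}.$$
Define
$$s_i=\frac{p+1}{\langle\xi_j^2\xi_k^2\rangle}\left\langle\xi_j^2\xi_k^2\,\frac{\mu_i\xi_i^2}{\sum_l\mu_l\xi_l^2}\right\rangle.$$
Then (13) is nonpositive provided that $\sum_is_ie_{p-1}(\mu^{(i)})\ge2\tilde e$.

The $s_i$ are nonnegative and sum to $p+1$. For $i\notin\{j,k\}$, (12) gives
$$0\le\langle\xi_i^2\xi_j^2\xi_k^2\rangle=\langle(1-\ell_i\xi_i^2)\xi_j^2\xi_k^2\rangle,$$
so $s_i\le1$.

Let $\delta_i$ be the sum of the monomials of $\tilde e$ that contain $\mu_i$. Then $\delta_j=\delta_k=0$, $\sum_i\delta_i=(p-1)\tilde e$ and $e_{p-1}(\mu^{(i)})\ge\tilde e-\delta_i$. Hence
$$\sum_is_ie_{p-1}(\mu^{(i)})\ge(p+1)\tilde e-(p-1)\tilde e=2\tilde e.$$
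Thus $Z_j\le Z_k$, and so $\gamma_j\le\gamma_k$.

*An identity.* By (12),
$$Z_j=\langle(1-\ell_j\xi_j^2)\Lambda\rangle+2\pi_j\langle\xi_j^2\rangle. \tag{14}$$
We also have $\langle(1-\ell_j\xi_j^2)\xi_i^2\rangle=\langle(1-\ell_i\xi_i^2)\xi_j^2\rangle$. This is trivial for $i=j$, and otherwise both sides equal $\langle\xi_i^2\xi_j^2\rangle$. Multiply by $\pi_i$, sum over $i$, and use $\sum_i\ell_i\xi_i^2=p+2$:
$$\langle(1-\ell_j\xi_j^2)\Lambda\rangle+2\langle\xi_j^2\rangle=\sum_i(1-\pi_i)\langle\ell_i\xi_i^2\xi_j^2\rangle.$$
Subtracting $\pi_j$ times this equation from (14) yields
$$Z_j-(1-\pi_j)Z=\sum_iC_{ji},\qquad C_{ji}=\left\langle\xi_i^2\xi_j^2\left[\pi_j(1-\pi_i)\ell_i-\pi_i(1-\pi_j)\ell_j\right]\right\rangle. \tag{15}$$

Clearly $C_{ji}=-C_{ij}$, and $C_{ji}=0$ when $\mu_j=\mu_i$. We claim that $C_{ji}>0$ when $\mu_j>\mu_i$. In that case $\ell_i/\mu_i>\ell_j/\mu_j$. Moreover,
$$\frac{\pi_j}{\mu_j(1-\pi_j)}=\frac{e_{p-1}(\mu^{(j)})}{e_p(\mu^{(j)})}\ge\frac{e_{p-1}(\mu^{(i)})}{e_p(\mu^{(i)})}=\frac{\pi_i}{\mu_i(1-\pi_i)}.$$
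Indeed, after clearing denominators, the difference is $(\mu_j-\mu_i)$ times $(e_{p-1}^2-e_{p-2}e_p)(\mu^{(i,j)})$. This is nonnegative by Newton's inequalities. The two comparisons make the bracket in (15) positive, which proves the claim.

*Point 2.* By (15), $Z_m\le(1-\pi_m)Z$, so $\gamma_m\le CZ$. Also,
$$\sum_j\omega_jZ_j-Z\sum_j\omega_j(1-\pi_j)=\sum_{j<i}C_{ji}(\omega_j-\omega_i)\ge0.$$
The $\pi_j$ lie in $[0,1]$ and sum to $p$, so $\sum_j\omega_j(1-\pi_j)\ge\sum_{j>p}\omega_j\ge1$. Therefore
$$\sum_j\mu_j\gamma_j=C\sum_j\omega_jZ_j\ge CZ\ge\gamma_m.$$

*Point 3.* If $\mu_1>\mu_m$, then (15) gives
$$\frac{Z_1}{1-\pi_1}>Z>\frac{Z_m}{1-\pi_m}.$$
The result follows from (3). ∎

## Appendix B. Spectra of a single sample

**Proof of Proposition 3.** Rescale $d$ so that $\beta_0=1$. Let $w_i=d_i/(1+d_i)$ and $f(z)=\prod_i(1+zd_i)$. The matrix determinant lemma gives
$$(1-z)\prod_{j=1}^\nu(1+z\mu_j)=|I-zB(d)|=f(z)-\frac{zf'(z)}x=\sum_{k=0}^N\Big(1-\frac kx\Big)e_k(d)z^k. \tag{16}$$
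Taking $z=1$ shows that $\sum_iw_i=x$. If all the $w_i$ are equal, every $\mu_j$ equals $\mu_0:=x/(N-x)=t/\nu$.

*Case $\nu\ge p+2$.* Here $x\ge p+2$. The coefficient of $z^{p+2}$ in (16) gives $e_{p+2}(\mu)\ge e_{p+1}(\mu)>0$. Every set of $p+2$ indices contains at least $p+2-k$ indices greater than $k$. Consequently,
$$(p+2-k)\,e_{p+2}(\mu)\le e_{p+1}(\mu)\sum_{j>k}\mu_j.$$
This proves Point 1.

By Proposition 2, the tail bound follows if $\Pi$, viewed as a function of $w$ with $\sum_iw_i=x$, is largest at constant $w$.

Let $J$ be a sum of independent Bernoulli$(w_i)$ variables. Write $J^{(i)}$ and $J^{(i,l)}$ for this sum with the indicated terms removed. Set $v_i=w_i(1-w_i)$ and $V=\sum_iv_i$. Dividing (16) by $1-z$ and normalizing at $z=1$ gives
$$\prod_j\frac{1+z\mu_j}{1+\mu_j}=\frac1V\sum_iv_i\prod_{l\ne i}(1-w_l+w_lz).$$
Hence
$$\Pi=\frac1V\sum_iv_i\,\mathbb P(J^{(i)}\le p)=\frac{E[(x-J)(p+1-J)_+]}V. \tag{17}$$
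For the second equality, expand $x-J$ into its $N$ centered terms and condition the $i$-th term on $J^{(i)}$.

Maximize (17) over the vectors of sum $x$ in the box $[\min w,\max w]^N$. Suppose that a maximizer is not constant. Label it so that $w_1$ is a largest coordinate and $w_2<w_1$. Move these two coordinates toward each other with their sum fixed, so that $s=w_1w_2$ increases.

Their joint generating function is $1+(w_1+w_2)(z-1)+s(z-1)^2$. Thus $dV/ds=2$. Likewise, the derivative of $E\,g(J)$ is the expected second forward difference of $g$ at $\tilde J=J^{(1,2)}$.

For $g(k)=(x-k)(p+1-k)_+$, this second difference is $2$ when $k<p$, is $x-p$ when $k=p$, and is zero when $k>p$. Since $x-p\ge2$,
$$V\frac{d\Pi}{ds}=2\,\mathbb P(\tilde J<p)+(x-p)\,\mathbb P(\tilde J=p)-2\Pi\ge2\left[\mathbb P(\tilde J\le p)-\Pi\right].$$
Because $w_1$ is largest, $J^{(1)}$ is stochastically smaller than every $J^{(i)}$. By (17),
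$$\Pi\le\mathbb P(J^{(1)}\le p)=\mathbb P(\tilde J\le p)-w_2\,\mathbb P(\tilde J=p)<\mathbb P(\tilde J\le p).$$
So $\Pi$ increases, a contradiction. We conclude that $\Pi(\mu)\le\Pi(\mu_0\mathbf 1)$, and therefore $F(\mu)\le\mathcal H_{p,\nu}(t)$.

*Case $\nu\le p+1$.* Here $y=N-x$ lies in $(0,1]$. The two highest coefficients of (16) give
$$\sum_j\frac1{\mu_j}=1-\frac{1-y}y\sum_i\frac1{d_i}.$$
Since $1/d_i=1/w_i-1$ and $\sum_iw_i=x$, we have $\sum_i1/d_i\ge Ny/x$. It follows that
$$\sum_j\frac1{\mu_j}\le\frac{\nu y}x=\frac\nu{\mu_0}\le1. \tag{18}$$
This proves Point 2.

Let $G=[g_1,\dots,g_\nu]$. Then
$$g_0^\top W^{-1}g_0=\min\Big\{\sum_ja_j^2/\mu_j:\ Ga=g_0\Big\}.$$
Take $a=G^\top(GG^\top)^{-1}g_0$. Its direction $u$ is uniform on the unit sphere and independent of $\|a\|^2$, which has the law of $\chi^2_p/\chi^2_{N-p}$. Therefore
$$F(\mu)\le E\,\Phi\Big(\sum_ju_j^2/\mu_j\Big),\qquad\Phi(s)=\mathbb P(\chi^2_{N-p}/\chi^2_p<s).$$
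The derivative of $\Phi$ is proportional to $s^{(N-p)/2-1}(1+s)^{-N/2}$. It is decreasing because $N-p\le2$, so $\Phi$ is concave. Jensen's inequality and (18) give
$$F(\mu)\le\Phi\Big(\frac1\nu\sum_j\frac1{\mu_j}\Big)\le\Phi(1/\mu_0)=\mathcal H_{p,\nu}(t).\qquad∎$$
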